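\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}

\title{Behavioral Analytics Without Sufficient Excitation:\\
Optimal Rates for Myopic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator with a limited budget repeatedly assigns incentives to myopic agents whose hidden states follow piecewise affine dynamics. Mintz et al.\ (2017) state that optimizing incentives at an estimate of the initial state is asymptotically optimal if the agents are observable and the incentives are sufficiently exciting. They give no rate, and we show by an example that the statement needs a stability hypothesis. We then prove finite-time theorems that assume no excitation. They apply when the linear parts of the dynamics have joint spectral radius at most one, all discontinuities come from meeting or missing goals, and losses are Lipschitz. For observable agents, the expected optimality gap per agent in every round $k$ is $O((\log k)^{1/3}k^{-1/3^r})$, where $r$ is the number of nonexpansive diagonal blocks of the dynamics. Without observability, if the loss depends on measured quantities, the average gap over $T$ rounds is $O((\log T/T)^{1/(\kappa+2)})$, where $\kappa$ is the smaller of the dimensions of one agent's state and one agent's plan. Both exponents are optimal, and neither condition on the dynamics can be dropped. We conclude by verifying these conditions for a model of a weight loss program.
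\end{abstract}

\section{Introduction}

Frequent measurements allow a clinician or an electric utility to revise the incentives offered to each participant in a program. The \emph{behavioral analytics} framework of \citet{M17} organizes this task into three steps: model each agent, estimate the agent's hidden state, and optimize the incentives. Their main results (Theorems 1 and 2 of the 2017 version, to which all our references point) concern a single-agent algorithm, 2SSA, and its multi-agent extension, ABMA. They assert that the computed incentives approach, in probability, those that would be optimal if the states were known.

That assertion rests on a sufficient excitation condition: the applied incentives must produce unbounded evidence against every wrong initial state. The algorithms do not enforce this condition, and the assertion does not account for the cost of enforcing it. Moreover, incentives act on the \emph{current} state, which may be poorly known even when the initial state is known very accurately. We ask how quickly a coordinator who must pay for its own information can approach optimal incentives.

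\subsection{A Motivating Application}

In a weight loss program, a clinician sets daily step goals and allocates a limited number of visits. Meeting a goal raises a participant's motivation by a discrete amount, so the dynamics are discontinuous. Each visit also shifts long-term eating habits by an unknown amount, so estimation errors can accumulate. Our results allow both effects.

\subsection{Literature Review}

\citet{Li23} give an asymptotic guarantee like that of \citet{M17} for financial incentives. Finite-time results are known for related models. \citet{M20} and \citet{He24} study bandits with finitely many arms whose hidden states follow continuous nonexpansive dynamics. \citet{Do21} obtain $O(\sqrt T\log T)$ regret for predictive control with an observed state, Lipschitz dynamics, and an identifiability condition along the applied inputs. \citet{Va26} use probing to design no-regret incentives for agents with fixed types. \citet{Bl23} predict unknown discontinuous piecewise affine systems when the state is observed and smoothed by noise in every direction. Our dynamics are known, but the state is hidden, has no process noise, can jump, and can amplify errors without bound. To our knowledge, no earlier rate covers this setting.

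We borrow several tools. Our least squares analysis starts from a standard offset inequality \citep[cf.][]{Lia15}, and our analysis of a tempered posterior uses a classical telescoping argument \citep{Ca04}. Safety margins are familiar from robust predictive control \citep{Ma05}, and randomizing across discontinuities follows \citet{Bl23}. The allocation rule in Section~\ref{sec:unobs} is the log-barrier method of \citet{Qi26}, which extends \citet{Fo20}. The exponent $1/3$ is the usual one for costly information \citep{Ce06}, and $1/(\kappa+2)$ is the exponent for Lipschitz bandits \citep{Kl08}. The exponents $1/3^r$ for $r\ge2$ appear to be new.

\subsection{Contributions}

First, we replace asymptotic optimality by a rate that holds in every round, uniformly over initial states and budgets, with no excitation assumption (Theorem~\ref{thm:main}). The rate includes the cost of exploration, and the algorithm keeps the decomposition of ABMA. The proof has two main ingredients. Goals can be moved slightly so that the coordinator knows in advance which jumps will occur. The remaining estimation error is controlled block by block, on time windows of lengths $k,k^{1/3},k^{1/9},\ldots$

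Second, we remove observability as well when the loss depends on measured quantities (Theorem~\ref{thm:unobs}). This guarantee concerns the time average of the gap. In both theorems the benchmark is the exact full-information optimum of the round.

Third, we show that both exponents are optimal (Theorem~\ref{thm:lower}). For $r\ge2$, the first lower bound uses budgets that vary over time.

Our theorems restrict the dynamics and losses in ways that \citet{M17} do not. Some restriction is unavoidable, because their theorems fail as stated (Proposition~\ref{prop:false}). If any one of our restrictions on growth, jumps, or continuity of the loss is dropped, there are models in which no policy is asymptotically optimal (Proposition~\ref{prop:nec} and Remark~\ref{rem:loss}).

\subsection{Outline}

Section~\ref{sec:model} gives the model. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:opt} treats optimization. Section~\ref{sec:lim} contains the lower bounds and counterexamples. Section~\ref{sec:app} returns to weight loss programs.

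\section{Predictive Modeling of Myopic Agents with Goals}\label{sec:model}

An agent's state $z_t=(x_t,\theta_t)$ consists of a system state and a motivational state. It lies in a convex polytope $\Z\subset\mathbb R^d$. An incentive $\pi_t=(g_t,b_t)\in\Pi=[0,1]^q\times\mathcal B$ consists of $q\ge0$ goals and of other inputs, where $\mathcal B$ is a finite union of polytopes. In period $t$ the agent takes the decision $u_t$ that maximizes its current utility, and
\begin{equation}\label{eq:dyn}
u_t=U(z_t,\pi_t),\qquad m_t=\ind\{s(z_t,b_t)\ge g_t\},\qquad z_{t+1}=F_{m_t}(z_t,\pi_t).
\end{equation}
The indicator is taken componentwise. Thus $s$ gives the highest goals the agent would meet, and the \emph{mode} $m_t\in\{0,1\}^q$ records which goals are met. The maps are known and the initial state is not. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{a:pwa}
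The maps $U$, $s:\Z\times\mathcal B\to(0,1)^q$, and $F_m:\Z\times\Pi\to\Z$ are Lipschitz and piecewise affine with finitely many pieces.
\end{assumption}

For the utilities in Assumption 2 of \citet{M17}, the unique maximizer is continuous, and the KKT conditions show that it is piecewise affine. The case $q=0$ therefore contains all their models with continuous motivational dynamics.

Let $\mathcal M$ be the finite set of Jacobians in $z$ of the pieces of the maps $F_m$.

\begin{assumption}\label{a:jsr}
The joint spectral radius $\lim_{t\to\infty}\max_{M_1,\ldots,M_t\in\mathcal M}\|M_t\cdots M_1\|^{1/t}$ is at most one.
\end{assumption}

This allows constant parameters, cycles, and accumulating errors. It excludes exponential growth.

\begin{definition}
The \emph{depth} is the least $r$ with the following property. After a linear change of coordinates $z=(z^1,\ldots,z^r)$, all matrices in $\mathcal M$ are block lower triangular, and for each $l$ their $l$th diagonal blocks are nonexpansive in a common norm $\|\cdot\|_l$.
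\end{definition}

The coordinator works in \emph{rounds} $k=1,2,\ldots$ of $n$ periods, and applies a \emph{plan} $\pi\in\Pi^n$ in each round. The subscript $t$ always refers to periods, and $i,j,k$ refer to rounds. In particular, $z_k$ is the state at the start of round $k$. Let $W(z,\pi)$ list the pairs $(x_t,u_t)$ in a round that starts at $z$. Let $Y(z,\pi)$ be a known linear function of $W(z,\pi)$. After round $k$ the coordinator observes $\tilde Y_k=Y(z_k,\pi_k)+\nu_k$.

\begin{assumption}\label{a:noise}
All noise components are independent and centered. For some $\sigma,\lambda_0>0$, each component $\nu$ satisfies $\E e^{\lambda\nu}\le e^{\sigma^2\lambda^2/2}$ for $|\lambda|\le\lambda_0$.
\end{assumption}

Laplace, shifted exponential, Gaussian, and bounded noise all qualify. There are $N$ agents, marked by a superscript $a$.

\begin{assumption}\label{a:loss}
The loss for agent $a$ is $\varphi^a(z,\pi)=\ell^a(W(z,\pi))$, where $\ell^a$ is $L$-Lipschitz with values in $[0,1]$. The feasible joint plans in round $k$ form the nonempty set
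\[
\Omega_k=\Big\{(\pi^a)_a:\ \pi^a\in S_{v^a}\text{ for some }v^a\in V\text{ with }\textstyle\sum_av^a\le\beta_k\Big\}.
\]
Here $V$ is a finite set of resource vectors, and the sets $S_v\subseteq\Pi^n$ are nonempty, compact, and place no constraint on goals.
\end{assumption}

This is the separable structure used by ABMA, with costless goals. The budgets $\beta_k$ form an arbitrary deterministic sequence. We evaluate a policy by its \emph{gap}
\begin{equation}
G_k=\frac1N\Big[\sum_a\varphi^a(z_k^a,\pi_k^a)-\inf_{(\pi^a)\in\Omega_k}\sum_a\varphi^a(z_k^a,\pi^a)\Big].
\end{equation}
As in \citet{M17}, the benchmark is the best plan for the next $n$ periods from the true current states. They measure distance to the set of optimal plans. If the round's problem is fixed and has a lower semicontinuous objective, compactness shows that $G_k\to0$ implies convergence in that sense too.

Each of our two theorems uses one of the next two assumptions.

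\begin{assumption}[Observability]\label{a:obs}
There is a finite set $\mathcal P$ of plans, with all goals equal to $0$ or $1$, such that $Y(\cdot,\pi)$ is injective for each $\pi\in\mathcal P$. The agents are divided into $J$ groups. For each group, every $\Omega_k$ contains a joint plan that gives each member of the group a plan in $\mathcal P$.
\end{assumption}

We call such a joint plan a \emph{probe}, and set the goals of all other agents in it to $0$. All modes during a probe are then known. For $q=0$, this is Assumption 5 of \citet{M17}, with an identifying input sequence that fits within a round and is affordable for one group at a time. Plans outside $\mathcal P$ may reveal nothing.

\begin{assumption}[Measured loss]\label{a:meas}
Each $\varphi^a(z,\pi)$ is an $L$-Lipschitz function of $Y(z,\pi)$.
\end{assumption}

Throughout, $C$ denotes a constant that may change from line to line. Constants depend only on the single-agent model and on $n,L,\#V,\mathcal P,J$. They do not otherwise depend on $N$, and they do not depend on the budgets or initial states.

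\begin{lemma}\label{lem:depth}
If Assumptions \ref{a:pwa}--\ref{a:jsr} hold, then the depth exists and $r\le d$. Consider two trajectories driven by the same incentives and the same modes, and let $e_l(k)$ be the $\|\cdot\|_l$ distance between their $l$th blocks at the start of round $k$. Then
\begin{equation}\label{eq:tri}
e_l(k+1)\le e_l(k)+C\sum_{l'<l}e_{l'}(k).
\end{equation}
Over $k\ge1$ rounds, the distance between the trajectories grows by a factor of at most $Ck^{r-1}$.
\end{lemma}

\begin{proof}
A maximal chain of common invariant subspaces puts $\mathcal M$ in block triangular form. Each diagonal family is irreducible and has joint spectral radius at most one. For a finite irreducible family, there is a norm in which every member has operator norm at most the joint spectral radius \citep{Ba88,Ju09}. Hence $r\le d$.

Integrating along a segment in $\Z$ gives $F_m(z,\pi)-F_m(z',\pi)=M(z-z')$ with $M$ in the convex hull of $\mathcal M$. A product of $n$ such matrices has nonexpansive diagonal blocks and bounded off-diagonal blocks, which proves \eqref{eq:tri}. Summing \eqref{eq:tri} and inducting on $l$ gives the last claim.
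\end{proof}

\section{Estimating the Current State}\label{sec:est}

In this section we fix one agent and assume Assumptions \ref{a:pwa}--\ref{a:noise}. Let $D$ bound the diameter of the range of $Y$. Fix $\eta>0$ with $4\eta\sigma^2\le1$, $2\eta D\le\lambda_0$, and $\eta D^2\le2$. Assumption~\ref{a:noise} gives
\begin{equation}\label{eq:mgf}
\E\exp\big(\eta(2\langle\nu_k,\Delta\rangle-\tfrac12|\Delta|^2)\big)\le1\qquad\text{whenever }|\Delta|\le D.
\end{equation}

\subsection{Least Squares Estimation}\label{sec:ls}

We first make observability quantitative.

\begin{lemma}\label{lem:inv}
If Assumption~\ref{a:obs} holds, then $\|z-z'\|\le C|Y(z,\pi)-Y(z',\pi)|$ for all $z,z'\in\Z$ and $\pi\in\mathcal P$.
\end{lemma}

\begin{proof}
The modes under $\pi$ do not depend on the state, so $Y(\cdot,\pi)$ is continuous and piecewise affine. On a product $P\times P'$ of closed pieces, the map $A(z,z')=Y(z,\pi)-Y(z',\pi)$ is affine. If it has no zero there, then $|A|$ is bounded below and the claim holds on $P\times P'$. Otherwise we use the bound of \citet{Ho52}: the distance to the solution set of a consistent linear system is at most a constant times the constraint violation. It gives a zero of $A$ in $P\times P'$ within distance $C|A(z,z')|$ of $(z,z')$. By injectivity this zero has the form $(y,y)$, and the triangle inequality finishes the proof.
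\end{proof}

For $K\ge2$ define
\[
\epsilon=\epsilon_K=(\log K)^{1/3}K^{-1/3^r}.
\]
An \emph{epoch of size $K$} consists of at most $4K$ rounds, which we number from $0$. Round $j$ is a \emph{probing round} if $j<\epsilon K$ or $j$ is a multiple of $\lceil1/\epsilon\rceil$. The probing rounds probe the $J$ groups in cyclic order. Let $\mathcal S$ be the set of rounds in which our agent's group is probed.

In every round the coordinator records a guess of the agent's modes, and in probing rounds it records the known modes. Plans and guesses in other rounds may depend on the past in any way. For $z\in\Z$, let $z_j(z)$ be the state reached from $z$ after $j$ rounds under the applied plans and the \emph{recorded} modes. This is continuous in $z$. Our estimate at the start of round $j$ is
\begin{equation}\label{eq:ls}
\hat z_j=z_j(\hat z),\qquad \hat z\in\arg\min_{z\in\Z}\sum_{i\in\mathcal S,\,i<j}|\tilde Y_i-Y(z_i(z),\pi_i)|^2.
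\end{equation}

\begin{proposition}\label{prop:ls}
If Assumption~\ref{a:obs} holds, then there are constants $C_0,K_0$ with the following property. For $K\ge K_0$, conditionally on the history before the epoch, with probability at least $1-2/K$ we have
\[
\|\hat z_j-z_j\|\le C_0\epsilon_K
\]
in every round $j\ge\epsilon_KK$ for which all earlier guesses in the epoch were correct.
\end{proposition}

\begin{proof}
\emph{Step 1: error at the probes.} Let $z^*$ be the true state at the start of the epoch, and put
\[
\Delta_i(z)=Y(z_i(z),\pi_i)-Y(z_i(z^*),\pi_i),\qquad
Q_j(z)=\sum_{i\in\mathcal S,\,i<j}\big(2\langle\nu_i,\Delta_i(z)\rangle-\tfrac12|\Delta_i(z)|^2\big).
\]
The vector $\Delta_i(z)$ is determined before $\nu_i$ is drawn, whether or not the guesses are correct. By \eqref{eq:mgf}, $e^{\eta Q_j(z)}$ is a supermartingale. Take a $K^{-r-1}$-net of $\Z$ with at most $CK^{d(r+1)}$ points. The maximal inequality and a union bound show that, with probability at least $1-1/K$, we have $Q_j\le C\log K$ on the net for all $j$. By Markov's inequality, $\sum_i|\nu_i|\le CK^2$ with probability at least $1-1/K$. In that case Lemma~\ref{lem:depth} makes $Q_j$ Lipschitz with constant $CK^{r+1}$. On both events, therefore, $Q_j\le C\log K$ on all of $\Z$.

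Fix $j\ge\epsilon K$ with all earlier guesses correct, so that $z_i(z^*)=z_i$ for $i\le j$. Comparing $\hat z$ with $z^*$ in \eqref{eq:ls} gives $\sum|\Delta_i(\hat z)|^2\le2\sum\langle\nu_i,\Delta_i(\hat z)\rangle$, and hence $\sum|\Delta_i(\hat z)|^2\le2Q_j(\hat z)$. Let $e_l(i)$ be the block distances between $z_i(\hat z)$ and $z_i$. Lemma~\ref{lem:inv} yields
\begin{equation}\label{eq:sum}
\sum_{i\in\mathcal S,\,i<j}e_l(i)^2\le C\log K\qquad(1\le l\le r).
\end{equation}

\emph{Step 2: error at the current round.} Define window lengths and error levels by
\[
w_l=K^{3^{1-l}},\qquad \delta_l=\sqrt{\frac{\log K}{\epsilon w_l}}.
\]
Since $w_{l-1}=w_l^3$, we have $w_l\delta_{l-1}=\delta_l$. Also $\delta_1\le\cdots\le\delta_r=\epsilon$. Put $i_1=\lceil\epsilon K/2\rceil$ and $i_l=i_{l-1}+\lceil w_l\rceil$ for $l\ge2$. For large $K$ we have $\epsilon\le1$ and $\epsilon w_r\ge2J$. We also have $i_r\le\epsilon K$, because $\epsilon K\ge K^{2/3}$ while $w_l\le K^{1/3}$ for $l\ge2$. We claim that
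\begin{equation}\label{eq:claim}
e_l(i)\le C\delta_l\qquad\text{for }i_l\le i\le j.
\end{equation}
The first $i_1$ rounds contain at least $\epsilon K/(4J)$ rounds of $\mathcal S$. By \eqref{eq:sum}, one of them has $e_1\le C\delta_1$. By \eqref{eq:tri}, $e_1$ is nonincreasing, so \eqref{eq:claim} holds for $l=1$.

Now let $l\ge2$ and $i_l\le i\le j$, and assume \eqref{eq:claim} for smaller indices. The $\lceil w_l\rceil$ rounds before $i$ contain at least $\epsilon w_l/(4J)$ rounds of $\mathcal S$. By \eqref{eq:sum}, one of them, say $i'$, has $e_l(i')\le C\delta_l$. Since $i'\ge i_{l-1}$, summing \eqref{eq:tri} from $i'$ to $i-1$ gives
\[
e_l(i)\le C\delta_l+C\lceil w_l\rceil\delta_{l-1}\le C\delta_l.
\]
This proves \eqref{eq:claim}, and taking $i=j$ proves the proposition.
\end{proof}

\subsection{Bayesian Estimation}

Without observability the state cannot be recovered, but the measurements can still be predicted. Fix a horizon $T\ge2$ and a $T^{-r-2}$-net $\mathcal N\subset\Z$ with $\log\#\mathcal N\le C\log T$. Let $\zeta_k(z)$ be the state at the start of round $k$ under \eqref{eq:dyn}, given the initial state $z$ and the applied plans. Each candidate $z$ now follows its own modes. Define a tempered posterior on $\mathcal N$ and its prediction error by
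\begin{align}
\mu_k(z)&\propto\exp\Big(-\eta\sum_{j<k}|\tilde Y_j-Y(\zeta_j(z),\pi_j)|^2\Big),\label{eq:post}\\
\mathcal E_k&=\sum_{z\in\mathcal N}\mu_k(z)\,|Y(\zeta_k(z),\pi_k)-Y(z_k,\pi_k)|^2.\notag
\end{align}
A plan is \emph{$h$-dithered} if, after it is selected, an independent uniform variable on $[-h,h]$ is added to each of its goals.

\begin{proposition}\label{prop:bayes}
If all plans are $h$-dithered with $h\ge1/T$, then $\sum_{k\le T}\E\mathcal E_k\le C\log T$ for every initial state.
\end{proposition}

\begin{proof}
Put $\Delta_k(z)=Y(\zeta_k(z),\pi_k)-Y(z_k,\pi_k)$ and
\[
\Xi_k=\frac1{\#\mathcal N}\sum_{z\in\mathcal N}\exp\Big(\eta\sum_{j<k}\big(2\langle\nu_j,\Delta_j(z)\rangle-|\Delta_j(z)|^2\big)\Big).
\]
The summands are proportional to $\mu_k(z)$. By \eqref{eq:mgf}, the mean of $\Xi_{k+1}/\Xi_k$ given the past and $\pi_k$ is at most
\[
\sum_z\mu_k(z)e^{-\eta|\Delta_k(z)|^2/2}\le1-\eta\mathcal E_k/4.
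\]
Jensen's inequality gives $\E\log\Xi_{T+1}\le-\frac\eta4\sum_k\E\mathcal E_k$. Let $z^\circ$ be a net point nearest the true initial state. Keeping only its summand gives
\[
\E\log\Xi_{T+1}\ge-\log\#\mathcal N-\eta\sum_{k\le T}\E|\Delta_k(z^\circ)|^2.
\]

It remains to bound the last sum. Until their modes first differ, the true trajectory and the trajectory from $z^\circ$ stay within $CT^{-3}$, by Lemma~\ref{lem:depth}. A first difference in period $t$ therefore requires a goal to lie within $CT^{-3}$ of the corresponding component of $s(z_t,b_t)$. The dither in period $t$ is independent of $z_t$ and of the selected plan. So this event has probability at most $CT^{-3}/h\le CT^{-2}$. The modes thus agree in all $nT$ periods with probability at least $1-C/T$. It follows that $\sum_k\E|\Delta_k(z^\circ)|^2\le CT^{-5}+TD^2\cdot C/T\le C$.
\end{proof}

\section{Optimizing Incentives}\label{sec:opt}

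\subsection{Guarded Incentives for a Single Agent}

An optimal plan may set a goal exactly at the estimated threshold, where the slightest estimation error changes the mode. We show how to protect a plan against such errors at small cost.

Let $W_m(z,\pi)$ be defined like $W(z,\pi)$, but with a prescribed sequence $m$ of modes. Call $(\pi,m)$ \emph{consistent with $z$} if, along this trajectory, each component satisfies $s\ge g$ where its mode is $1$ and $s\le g$ where its mode is $0$. Ties may thus be resolved either way. The single-agent subproblem is
\begin{equation}\label{eq:sub}
\phi_v^a(z)=\min\big\{\ell^a(W_m(z,\pi)):\ \pi\in S_v,\ (\pi,m)\text{ consistent with }z\big\}.
\end{equation}
The minimum is attained by compactness.

\begin{lemma}\label{lem:guard}
If Assumption~\ref{a:pwa} holds, then there is $h_0>0$ with the following property. Let $0<h\le h_0$ and let $(\pi,m)$ be consistent with $z$. There is a plan $\pi^\sharp$, the \emph{$h$-guard} of $(\pi,m)$, that differs from $\pi$ only in its goals and has all goals in $[2h,1-2h]$. For any state $z'$ and plan $\pi'$ with $\|z'-z\|\le2h$ and $\|\pi'-\pi^\sharp\|\le2h$, the modes generated by \eqref{eq:dyn} are exactly $m$, and
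\[
|W(z',\pi')-W_m(z,\pi)|\le Ch.
\]
\end{lemma}

\begin{proof}
Let $\Gamma\ge1$ be a Lipschitz constant for $s$ and all $F_m$ in the maximum norm. For $0\le t<n$, define $\rho_0=2$, $c_t=\Gamma\rho_t+3$, and $\rho_{t+1}=\Gamma(c_t+2)$. Choose $h_0$ so that all components of $s$ take values in $[(c_t+2)h_0,1-(c_t+2)h_0]$ for every $t<n$. Componentwise, set
\[
g_t^\sharp=\begin{cases}\max\{g_t-c_th,\ 2h\}&\text{if }m_t=1,\\ \min\{g_t+c_th,\ 1-2h\}&\text{if }m_t=0.\end{cases}
\]
Let $s_t$ be the threshold along the trajectory defining $W_m(z,\pi)$. Then $g_t^\sharp\le s_t-c_th$ in the first case and $g_t^\sharp\ge s_t+c_th$ in the second. In particular the new goals lie in $[2h,1-2h]$. Also $\|g_t^\sharp-g_t\|\le c_th$.

Suppose the two trajectories are within $\rho_th$ in period $t$, as they are for $t=0$. Their thresholds differ by at most $\Gamma\rho_th$, and $\|g'_t-g_t^\sharp\|\le2h$. These two errors sum to less than $c_th$, so the mode of the primed trajectory is $m_t$. Since $\|\pi'_t-\pi_t\|\le(c_t+2)h$, the next states are within $\rho_{t+1}h$. Induction and the Lipschitz continuity of $U$ finish the proof.
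\end{proof}

\begin{corollary}\label{cor:val}
If Assumptions \ref{a:pwa} and \ref{a:loss} hold, then $\phi_v^a(z)=\inf_{\pi\in S_v}\varphi^a(z,\pi)$. Moreover, $|\phi_v^a(z)-\phi_v^a(z')|\le Ch$ whenever $\|z-z'\|\le2h\le2h_0$.
\end{corollary}

\begin{proof}
Every plan is consistent with its actual modes, so $\phi_v^a$ is at most the infimum. The $h$-guard of a minimizer at $z$ lies in $S_v$, and its loss from $z'$ is at most $\phi_v^a(z)+Ch$. Symmetry gives the second claim. Taking $z'=z$ and $h\to0$ gives the first.
\end{proof}

\subsection{Policy Calculation With Observable Agents}

\subsubsection{The Guarded Algorithm}

We keep the subproblems and master problem of ABMA, and add probes, guards, and restarts. Restarts allow recovery from a wrong guess of a mode. Their random timing makes any given round unlikely to be a probing round.

\begin{algo}[Guarded ABMA]\label{alg:g}
For $K=1,2,4,\ldots$, draw $\tau_K$ independently and uniformly from $\{K,\ldots,2K-1\}$. Rounds $\tau_K,\ldots,\tau_{2K}-1$ form an epoch of size $K$, with margin $h=C_0\epsilon_K$. In the finitely many epochs with $K<K_0$ or $h>h_0$, use any feasible plans. In the others, probe as in Section~\ref{sec:ls}, and do the following in each remaining round $k$.
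\begin{enumerate}
\item For each agent, estimate the current state $\hat z_k^a$ by \eqref{eq:ls}.
\item For each agent and each $v\in V$, solve \eqref{eq:sub} at $\hat z_k^a$.
\item Choose $v^a\in V$ to minimize $\sum_a\phi^a_{v^a}(\hat z_k^a)$ subject to $\sum_av^a\le\beta_k$.
\item Give agent $a$ the $h$-guard of its minimizer $(\pi,m)$ for $v^a$, and record $m$.
\end{enumerate}
\end{algo}

Suppose the losses and the sets $S_v$ have mixed integer linear descriptions, as in \citet{M17}. A round then requires $N$ mixed integer quadratic programs, $N\cdot\#V$ mixed integer linear programs, and one integer program. This is the same number of programs as in ABMA.

\subsubsection{Convergence Rate of the Guarded Algorithm}

\begin{theorem}\label{thm:main}
If Assumptions \ref{a:pwa}--\ref{a:obs} hold and the depth is $r$, then Algorithm~\ref{alg:g} respects every budget and satisfies
\[
\E G_k\le C(\log k)^{1/3}\,k^{-1/3^r}\qquad\text{for all }k\ge2
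\]
and all initial states. In particular, $G_k\to0$ in probability. Almost surely, the same bound holds for $G_k$ itself in all but finitely many non-probing rounds.
\end{theorem}

\begin{proof}
Guarding changes only goals, so all plans are feasible. Since $G_k\le1$, it suffices to consider large $k$. Condition on the restart times and fix an epoch of size $K$. Call an agent \emph{good} if the event of Proposition~\ref{prop:ls} holds for it.

We show by induction that all guesses for a good agent are correct. This is automatic in probing rounds. In any other round, correctness of the earlier guesses gives $\|\hat z_k^a-z_k^a\|\le h$. Lemma~\ref{lem:guard} then shows that the recorded modes occur. The same lemma and Corollary~\ref{cor:val} give
\[
\varphi^a(z_k^a,\pi_k^a)\le\phi^a_{v^a}(\hat z_k^a)+Ch,\qquad
\phi_v^a(\hat z_k^a)\le\phi_v^a(z_k^a)+Ch\quad(v\in V).
\]
For other agents, both inequalities hold with $1$ in place of $Ch$.

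Let $(\bar v^a)$ solve the master problem at the true states. By Corollary~\ref{cor:val}, its value is the infimum in $G_k$. Step 3 gives $\sum_a\phi^a_{v^a}(\hat z_k^a)\le\sum_a\phi^a_{\bar v^a}(\hat z_k^a)$. In every non-probing round, therefore,
\begin{equation}\label{eq:gap}
G_k\le Ch+\frac2N\,\#\{a:\ a\text{ is not good}\}.
\end{equation}
The last term has mean at most $4/K$.

Now average over the restart times. Round $k$ can belong to only two epochs, whose sizes satisfy $k/4<K\le k$. An epoch of size $K$ has at most $7\epsilon_KK$ possible probing offsets, and $k-\tau_K$ is uniform on $K$ values. So round $k$ is a probing round with probability at most $C\epsilon_k$. Together with \eqref{eq:gap}, this gives $\E G_k\le C\epsilon_k$.

Finally, $\sum_K2N/K$ converges over powers of two. By the Borel--Cantelli lemma, all agents are good in all but finitely many epochs, and \eqref{eq:gap} gives the last claim.
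\end{proof}

For nonexpansive dynamics the rate is $(\log k/k)^{1/3}$. Each further level at which errors accumulate divides the exponent by three. Section~\ref{sec:lim} shows that this loss is unavoidable.

\subsection{Policy Calculation Without Observability}\label{sec:unobs}

When no plan reveals the state, the coordinator must experiment among candidate plans. Let $\kappa=\min\{d,\ n\dim\Pi\}$, where $\dim\Pi$ is the largest dimension of a polytope in $\Pi$.

\begin{lemma}\label{lem:menu}
Suppose Assumptions \ref{a:pwa} and \ref{a:loss} hold. For each $a$, $v$, and $0<h\le h_0$, there is a menu of at most $Ch^{-\kappa}$ plans in $S_v$, with goals in $[2h,1-2h]$, that has the following property. For every $z$, some plan $\pi$ in the menu satisfies $\varphi^a(z,\pi+\xi)\le\phi_v^a(z)+Ch$ for all perturbations $\xi$ of the goals with $\|\xi\|\le h$.
\end{lemma}

\begin{proof}
One choice is an $h$-net of the plans in $S_v$ with goals in $[2h,1-2h]$. It has at most $Ch^{-n\dim\Pi}$ points, one of which is within $h$ of the guard of a minimizer at $z$. Lemma~\ref{lem:guard} applies to that point. Another choice consists of the guards of minimizers at the points of an $h$-net of $\Z$. It has at most $Ch^{-d}$ members, and Lemma~\ref{lem:guard} and Corollary~\ref{cor:val} apply. Take the smaller menu.
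\end{proof}

An \emph{item} for an agent is a pair $o=(v,\pi)$ with $\pi$ in its menu for $v$. An \emph{assignment} gives each agent one item and respects the budget. In each round we ignore items that occur in no assignment.

\begin{algo}[Dithered ABMA]\label{alg:d}
Given $T$, set $h=(\log T/T)^{1/(\kappa+2)}$ and $\gamma=h^{-\kappa-1}$. If $h>h_0$, use any feasible plans. Otherwise do the following in each round $k\le T$.
\begin{enumerate}
\item For each agent and item $o=(v,\pi)$, use \eqref{eq:post} to compute
\[
\hat\varphi^a(o)=\sum_{z\in\mathcal N}\mu_k^a(z)\,\E_\xi\,\varphi^a(\zeta_k^a(z),\pi+\xi),
\]
where $\xi$ is the dither.
\item Find a distribution over assignments whose marginals $p^a(o)$ minimize
\[
\sum_{a,o}\big(p^a(o)\hat\varphi^a(o)-\gamma^{-1}\log p^a(o)\big).
\]
\item Draw an assignment from this distribution, $h$-dither its plans, and apply them.
\end{enumerate}
\end{algo}

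Step 2 is a convex program, and linear optimization over its feasible set is a master problem of the kind used in ABMA. The net in Step 1 has size polynomial in $T$, with a degree that grows with $d$ and $r$.

\begin{theorem}\label{thm:unobs}
If Assumptions \ref{a:pwa}--\ref{a:loss} and \ref{a:meas} hold, then Algorithm~\ref{alg:d} respects every budget and satisfies
\[
\frac1T\sum_{k=1}^T\E G_k\le C\Big(\frac{\log T}{T}\Big)^{1/(\kappa+2)}
\]
for all $T\ge2$ and all initial states.
\end{theorem}

\begin{proof}
Feasibility holds by construction, and we may assume $h\le h_0$. Fix a round and condition on the past. Let $R\le Ch^{-\kappa}$ bound the number of items per agent. For $o=(v,\pi)$, put $\bar\varphi^a(o)=\E_\xi\varphi^a(z_k^a,\pi+\xi)$ and $e^a(o)=\bar\varphi^a(o)-\hat\varphi^a(o)$. By Lemma~\ref{lem:menu}, some assignment $(o^a)$ has $\sum_a\bar\varphi^a(o^a)$ within $CNh$ of the infimum in $G_k$.

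All marginals in Step 2 are positive. The derivative of its objective toward the point mass at $(o^a)$ is nonnegative, so
\[
\sum_a\Big[\sum_op^a(o)\hat\varphi^a(o)-\hat\varphi^a(o^a)\Big]\le\sum_a\Big[\frac R\gamma-\frac1{\gamma p^a(o^a)}\Big].
\]
The inequality of arithmetic and geometric means gives
\[
\sum_op^a(o)e^a(o)\le\frac1\gamma+\frac\gamma4\sum_op^a(o)e^a(o)^2,\qquad
-e^a(o^a)\le\frac1{\gamma p^a(o^a)}+\frac\gamma4p^a(o^a)e^a(o^a)^2.
\]
Adding these inequalities, we obtain
\[
\E[G_k\mid\text{past}]\le Ch+\frac{R+1}\gamma+\frac\gamma{2N}\sum_{a,o}p^a(o)e^a(o)^2.
\]
By Assumption~\ref{a:meas} and Jensen's inequality, $\sum_op^a(o)e^a(o)^2\le L^2\,\E[\mathcal E_k^a\mid\text{past}]$. Proposition~\ref{prop:bayes} now gives
\[
\sum_{k\le T}\E G_k\le C\big(hT+h^{-\kappa}T/\gamma+\gamma\log T\big).
\]
Each of the three terms in parentheses equals $hT$.
\end{proof}

The bound is uniform in the initial state, so restarting with doubled horizons removes the need to know $T$.

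\begin{remark}[Discontinuous losses]\label{rem:loss}
Any loss $\ell$ with values in $[0,1]$ has the $L$-Lipschitz envelope $\ell_L(w)=\sup_{w'}\{\ell(w')-L|w-w'|\}$. This lies between $\ell(w)$ and the supremum of $\ell$ within distance $1/L$ of $w$. We may apply our theorems to the envelope, taken in the measured coordinates for Theorem~\ref{thm:unobs}. They then compare the actual loss with the best loss that can be guaranteed under perturbations of size $1/L$, for any fixed $L$. Some such tolerance is necessary. If a constant uniform $\theta$ is measured with Laplace noise, its posterior has a density. The loss $\ind\{\pi\ne\theta\}$ then gives every policy a gap of one in every round, almost surely.
\end{remark}

\section{Limits of Incentive Design}\label{sec:lim}

All examples in this section have one agent, $n=1$, no goals, a trivial system state, and standard Laplace noise. The utility is a sum of terms
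\[
-u^2+2u+3\min\{0,A(\theta,\pi)-u\},
\]
one for each decision coordinate $u\in[0,1]$, where $A\le1$ is a minimum of affine functions. This has the form required by \citet{M17}, and the maximizer is $u=\max\{A,0\}$. In particular, any coordinate of $\theta$ or $\pi$ can be copied into a decision, so losses and measurements may refer to it.

\subsection{Optimality of the Exponents}

\begin{theorem}\label{thm:lower}
\textup{(a)} For every $r\ge1$, there are a model of depth $r$ and a known budget sequence satisfying Assumptions \ref{a:pwa}--\ref{a:obs} such that every policy has
\[
\limsup_{k\to\infty}\ k^{1/3^r}\sup_{z_1}\E G_k>0.
\]
\textup{(b)} For every integer $\kappa\ge1$, there is a model with this value of $\kappa$, satisfying Assumptions \ref{a:pwa}--\ref{a:loss} and \ref{a:meas}, such that every policy has $\sup_{z_1}\frac1T\sum_{k\le T}\E G_k\ge\frac1{16}T^{-1/(\kappa+2)}$ for all $T$.
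\end{theorem}

\begin{proof}
Shifting a standard Laplace law by $y$ gives Kullback--Leibler divergence $|y|+e^{-|y|}-1\le y^2/2$. By the chain rule, the divergence between the laws $P_0,P_1$ of the history under two initial states is at most half the $P_0$-expected sum of squared differences between their noiseless measurements.

(a) Let $\theta\in[0,1]^r$. An incentive consists of gates $\chi^2,\ldots,\chi^r\in\{0,1\}$, a probe indicator $p\in\{0,1\}$, and a value $c\in[0,1]$. Set
\[
\theta^1_{k+1}=\theta^1_k,\qquad\theta^l_{k+1}=\min\{\chi_k^l,\ \theta_k^l+\theta_k^{l-1}\}\quad(l\ge2).
\]
The measurements are $\min\{\theta^l,p\}$ for $1\le l\le r$. The loss is $(p+|\theta^r-c|)/2$, so the optimal loss is zero. A plan uses the resource vector $(\chi,\ind-\chi)$, which allows the budget to prescribe the gates. Plans with $p=1$ reveal the state. The Jacobians are triangular with diagonal entries in $\{0,1\}$, and one is a Jordan block whose powers grow like $k^{r-1}$. So the depth is $r$, and the assumptions hold.

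Choose target rounds $K=M^{3^r}$ along a sequence of even integers $M$. We require $M\ge(K')^{2r}$, where $K'$ is the preceding target. For each target put
\[
w_l=K^{3^{1-l}},\qquad\delta_l=\sqrt{M/w_l},
\]
so that $w_l\delta_{l-1}=\delta_l$ and $\delta_r=1/M$. Let the budgets prescribe $\chi_k^l=1$ for $K-w_l\le k<K$, and $\chi_k^l=0$ outside these windows.

Fix a target $K$. Under $P_0$ the initial state is $0$, and the state stays there. Under $P_1$ it is $(\delta_1,0,\ldots,0)$, and the trajectory $\theta_k$ does not depend on the policy. For $k\le K'$, each coordinate is at most $\delta_1(K')^{r-1}$, so $\sum_{k\le K'}|\theta_k|^2\le r/M$. For $K'<k\le K$, induction on $l$ gives
\[
\theta_k^l=0\ \text{ if }k\le K-w_l,\qquad\theta_k^l\le\delta_l,\qquad\theta_k^l\ge2^{1-l}\delta_l\ \text{ if }k\ge K-w_l/2.
\]
The last inequality uses $w_l\le w_{l-1}/2$.

Suppose a policy has $\sup_{z_1}\E G_k=o(k^{-1/3^r})$. A probe costs at least $1/2$, so $P_0(p_k=1)=o(k^{-1/3^r})$. The expected number of probes in the $w_l$ rounds before $K$ is then $o(w_l/M)$, for each $l\le r$. The divergence of the histories through the choice of the plan in round $K$ is therefore at most
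\[
\frac rM+\sum_{l=1}^r\delta_l^2\cdot o(w_l/M)=o(1).
\]
By Pinsker's inequality, the total variation distance tends to zero along the targets. For any plan, the two gaps in round $K$ sum to at least $\theta_K^r/2\ge2^{-r}/M$. Hence $\E_0G_K+\E_1G_K\ge(1-o(1))2^{-r}K^{-1/3^r}$, a contradiction.

(b) We embed the usual lower bound for Lipschitz bandits \citep{Kl08}. Let $\theta=(c,y)\in[0,1]^\kappa\times[0,1]$ be constant and let $\Pi=[0,1]^\kappa$, with no budget restriction. The measured decision is $u=\max\{y-\|\pi-c\|,0\}$, and the loss is $1-u$.

Put $M=\max\{4,\lceil T^{1/(\kappa+2)}\rceil\}$ and divide $\Pi$ into $M^\kappa$ equal cubes. Let $P_0$ have $y=0$. The interior of some cube is played at most $T/M^\kappa\le T/4$ times in expectation. Let $P_1$ have $c$ at the center of that cube and $y=1/(2M)$. The divergence is at most $T/(8M^{\kappa+2})\le1/8$, so the total variation distance is at most $1/4$. Under $P_1$, at least $T/2$ rounds in expectation miss that interior, and each has gap $1/(2M)$. The average gap is at least $1/(4M)\ge T^{-1/(\kappa+2)}/16$.
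\end{proof}

\subsection{Necessity of the Conditions on the Dynamics}

\begin{proposition}\label{prop:false}
There is an instance satisfying all the assumptions of \citet{M17}, with continuous dynamics and loss, in which 2SSA and ABMA return an incentive at distance one from the unique optimum with probability at least $1/(2e)$ at every time $T$.
\end{proposition}

\begin{proof}
Let $\theta,\pi\in[0,1]$ and $\theta_{t+1}=\min\{2\theta_t,1\}$. Measure $\theta_t+\nu_t$, use the loss $|\theta-\pi|$ and a uniform prior, and impose no budget restriction. Let the true initial state be $\theta_0=0$, so the optimal incentive is always $0$. Every candidate $\theta_0\ge\delta$ reaches $1$ within $\lceil\log_2(1/\delta)\rceil$ periods. By the law of large numbers, the log-likelihood ratios of these candidates tend to $-\infty$ almost surely, uniformly. This is their sufficient excitation condition, and their other assumptions are immediate.

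The maximum a posteriori estimate minimizes $\sum_{t=0}^T|\nu_t-\min\{2^t\theta_0,1\}|$. With probability $1/(2e)$ we have $\nu_T>1$. On this event, the slope of the objective on $[0,2^{-T}]$ is at most $-2^T+\sum_{t<T}2^t<0$. Every minimizer is then at least $2^{-T}$. The predicted state at time $T+1$ is $1$, and the algorithms return $\pi=1$.
\end{proof}

The estimate of the initial state is consistent in this example. The failure arises because the map from initial state to future loss changes with $T$. The next result shows that, in general, a different algorithm does not help. Its first part is related to the impossibility of denoising chaotic orbits \citep{La06}. Its second part adapts the contracting map of positive entropy due to \citet{Kr05}.

\begin{proposition}\label{prop:nec}
In each of the following cases, there is a model with a measured Lipschitz loss, and with all state coordinates measured, in which every policy has $\inf_{k\ge2}\E G_k>0$ when the initial state is uniform.
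\begin{enumerate}
\item[\textup{(a)}] The dynamics are continuous, with joint spectral radius $2^{1/d}$ for any prescribed integer $d\ge1$.
\item[\textup{(b)}] Every linear part is a strict contraction, and there is one switching hyperplane, which does not depend on the incentive.
\end{enumerate}
\end{proposition}

\begin{proof}
In both models $\pi\in[0,1]$ is measured as well, and the loss is the distance from $\pi$ to the last coordinate of $\theta$.

(a) On $[0,1]^d$, use the update $\theta\mapsto(\theta^2,\ldots,\theta^d,1-|2\theta^1-1|)$. Every product of $d$ Jacobians is diagonal with entries $\pm2$, which gives the stated radius. The state holds $d$ independent orbits of the tent map. Fix $k$. Condition on the orbits that do not contain $\theta_k^d$, and on the half of $[0,1]$ containing each predecessor of $\theta_k^d$. Then $\theta_k^d$ is uniform. Its $j$th predecessor is an affine function of it with slope $\pm2^{-j}$, and has been measured at most $d$ times. The log-likelihood of the past is therefore $d$-Lipschitz in $\theta_k^d$. The posterior density is at least $e^{-d}$, so $\E G_k\ge e^{-d}/4$.

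(b) On $\{0\le\theta^1\le\theta^2\le1\}\times[0,1]$, put $m=\ind\{2\theta^1\ge\theta^2\}$ and use the update
\[
\theta\mapsto\big((2\theta^1-m\theta^2)/4,\ \theta^2/4,\ m\big).
\]
Both linear parts have norm at most $3/4$. The ratio $\theta^1/\theta^2$ is uniform and follows the doubling map. For $k\ge2$, $\theta_k^3$ is therefore a fair bit independent of the earlier values of $\theta^3$. Condition on those values. The log-likelihoods of any two compatible initial states differ by at most $2\sum_{j\ge0}4^{-j}<3$. Each value of the bit has posterior probability at least $1/(1+e^3)$, so $\E G_k\ge1/(1+e^3)$.
\end{proof}

Thus the threshold of one in Assumption~\ref{a:jsr} is sharp, and stability alone does not compensate for arbitrary jumps.

\section{Application: Weight Loss Program Design}\label{sec:app}

We verify our conditions on the dynamics for the weight loss model of \citet{M17}. A participant with weight $x_t$ chooses steps $u$ and calories $f$ to maximize
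\[
-x_{t+1}^2-\lambda(u-u_b)^2-\lambda(f-f_{b,t})^2+p_t\min\{u-g_t,0\},\qquad x_{t+1}=c_1x_t+c_2u+f+c_3.
\]
With $b_t\in\{0,1\}$ indicating a visit, the motivational states follow
\begin{align*}
\bar f_{t+1}&=(1-\alpha_1)\bar f_t+\alpha_1f_{b,t},\\
f_{b,t+1}&=\alpha_2f_{b,t}+(1-\alpha_2)\bar f_t-\vartheta_1b_t,\\
p_{t+1}&=\alpha_2p_t+\vartheta_2b_t+\vartheta_3\ind\{u_t\ge g_t\}.
\end{align*}
The unknown constants $u_b,\vartheta_1,\vartheta_2,\vartheta_3$ are part of the state, so $d=8$. To make compactness explicit, we restrict decisions to a box and clip updated states to a box on which $p\ge0$. Goals range over a compact interval whose interior contains all possible step counts. We rescale this interval to $[0,1]$.

\begin{proposition}
If $\lambda>0$, $|c_1|\le1$, and $\alpha_1,\alpha_2\in[0,1]$, then Assumptions \ref{a:pwa}--\ref{a:jsr} hold with depth at most three.
\end{proposition}

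\begin{proof}
Strict concavity makes the decision unique and continuous. The optimality conditions, with a subgradient in $[0,p]$ for the last term, form a finite union of linear systems. So the decision is piecewise affine.

After maximizing over calories, the utility is $H_z(u)+p\min\{u-g,0\}$ with $H_z$ strictly concave. Let $s(z)$ maximize $H_z(u)+pu$. This is continuous and piecewise affine by the same argument. If $g\le s(z)$, the utility is strictly increasing for $u<g$, so the goal is met. If $g>s(z)$, the upper bound $H_z(u)+p(u-g)$ on the utility is maximized at $s(z)$ and is tight there, so the goal is missed. The model thus has the form \eqref{eq:dyn}.

Order the blocks as $(u_b,\vartheta_1,\vartheta_2,\vartheta_3)$, then $(\bar f,f_b,p)$, then $x$. For fixed modes the dynamics are triangular, and the first two diagonal blocks are nonexpansive in the maximum norm. With the other variables fixed, the next weight is $c_1x+y$, where $y$ minimizes $(c_1x+y)^2+\Psi(y)$ for a closed convex function $\Psi$. Thus $y$ is a proximal map evaluated at $-c_1x$. A scalar proximal map is nondecreasing and $1$-Lipschitz, so the next weight is $|c_1|$-Lipschitz in $x$. Clipping preserves all these properties.
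\end{proof}

A hinge loss in measured body weight satisfies Assumption~\ref{a:meas}. Theorem~\ref{thm:unobs} therefore applies with $\kappa=\min\{8,n\}$, even if some motivational parameters can never be identified. Theorem~\ref{thm:main} applies to any program design that also satisfies Assumption~\ref{a:obs}.

\section{Conclusion}

We have shown that asymptotically optimal incentives can be computed without assuming excitation, and we have found the best exponents. For observable agents, the exponent in each round is $1/3^r$. For measured losses without observability, the exponent of the average gap is $1/(\kappa+2)$. We have not determined the exact logarithmic factors, the best exponent for constant budgets when $r\ge2$, or whether Theorem~\ref{thm:unobs} has a counterpart that holds in every round.

\end{document}
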